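\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Extrapolated Reweighted $\ell_1$ with Slow Power-Law Smoothing Converges Polynomially for All Subanalytic Losses Exactly When the Exponent Is Irrational}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence rate of the extrapolated iteratively reweighted $\ell_1$ method for $\ell_p$ regularization is known when its smoothing parameter decreases geometrically. We study the nonsummable schedules $\epsilon_k\asymp k^{-a}$, $0<a\le1$, with relative decrements $O(1/k)$. The loss is Lipschitz differentiable and subanalytic, for example real-analytic or semi-algebraic. We assume a bounded level set and the usual bounds on step size and extrapolation. The rate then depends on the arithmetic of $a$. For every irrational $a$, the iterates converge to a stationary point at a rate $O(k^{-\rho})$. The same holds for rational $a$ outside a finite, problem-dependent set of resonant exponents, and on that set the rate is $O((\log k)^{-\gamma})$. Here $\rho,\gamma>0$ depend on the problem, and $\rho$ also on $a$. Conversely, every rational $a\in(0,1]$ admits a strongly convex loss in two variables and a run that converges only logarithmically. The upper bounds rest on a \L ojasiewicz inequality that is uniform in a vanishing parameter, and they extend to general descent methods on smooth subanalytic families.
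\end{abstract}

\section{Introduction}

Sparse regularization is a standard way to select a few relevant variables in signal recovery and statistical learning. This paper concerns the $\ell_p$ model
\begin{equation}\tag{P}\label{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,
\end{equation}
with a differentiable loss $f$, $0<p<1$ and $\lambda>0$.

The iteratively reweighted $\ell_1$ (IRL1) method \cite{CWB,CZ} deals with the infinite slope of the regularizer by passing to
\[
F(x,\epsilon):=f(x)+\lambda\sum_{i=1}^n(|x_i|+\epsilon)^p
\]
and linearizing the concave terms at each iterate. Lu \cite{Lu} analyzed versions in which the smoothing parameter $\epsilon_k$ tends to zero. Yu and Pong \cite{YP} added extrapolation for regularizers of finite slope. Wang, Zeng and Wang \cite{WZW} combined the two ideas. Under the Kurdyka--\L ojasiewicz (KL) property with exponent $\theta$, they obtained a linear rate for $\theta\le\frac12$ and the rate $k^{-(1-\theta)/(2\theta-1)}$ for $\theta>\frac12$.

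Their analysis requires $\epsilon_k$ to decrease geometrically. As they point out, however, a small $\epsilon$ exposes the method to poor local minimizers, so there is reason to remove the smoothing slowly. What does this cost? The perturbation theory of KL methods \cite{HT,FGP} treats summable errors, which for $\epsilon_k=k^{-a}$ means $a>1$. For $a\le1$ the smoothing can move the iterates a long way along a set of stationary points of \eqref{P}, and the KL inequality for $F$ does not control this motion.

The same difficulty is under study for other smoothing methods. Xu, Li and Pong \cite{XLP} obtain convergence and KL rates for variable smoothing with a schedule parameter in $(2/3,1)$. For variable-smoothing splitting methods, Tao gives counterexamples to whole-sequence convergence \cite{Tao1} and a lifted KL framework for proving it \cite{Tao2}. Schechtman \cite{Sch} describes the stationarity condition satisfied by cluster points for definable smoothing families.

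We answer the question for subanalytic losses and for schedules with $\epsilon_k\asymp k^{-a}$ and $0\le\epsilon_{k-1}-\epsilon_k=O(\epsilon_k/k)$. The closest predecessor is \cite{WZW}, whose iteration we keep. Under Assumption \ref{ass}, our results go beyond it as follows.
\begin{enumerate}
\item Each problem has a finite set $\Rcal\subset\Q\cap(0,1]$ of \emph{resonant} exponents. For $a\in(0,1]\setminus\Rcal$, and so for every irrational $a\in(0,1)$,
\[
\|x^k-x^*\|=O(k^{-\rho}),\qquad \rho=c\,\dist(a,\Rcal\cup\{0\}),
\]
with $c>0$ independent of $a$. For $a\in\Rcal$ the rate is $O((\log k)^{-\gamma})$ (Theorem \ref{thm.main}).
\item Every rational $a\in(0,1]$ produces logarithmic convergence on some strongly convex loss. For $a=1,\frac12,\frac13,\dots$ this happens even when $F$ has KL exponent $\frac12$. The linear vanishing of $\rho$ near a resonance also cannot be improved (Theorem \ref{thm.lower}). Hence an exponent $a\le1$ guarantees a polynomial rate on all subanalytic losses if and only if it is irrational.
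\item The main tool is a \L ojasiewicz inequality that holds uniformly as $\epsilon\downarrow0$ (Theorem \ref{thm.ineq}). It gives the same rates for general descent sequences, including variable smoothing gradient methods (Theorem \ref{thm.rate} and Corollary \ref{cor.smooth}).
\end{enumerate}
As in \cite{WZW}, the rates are asymptotic, and the implied constants depend on the run. Subanalyticity is a stronger hypothesis than the KL property.

The mechanism can be seen in the gradient flow $\dot z=-t^{-aM}z^3$ of $\epsilon^Mz^4/4$, with $\epsilon=t^{-a}$. Its nonzero solutions approach their limits like $t^{-(1-aM)/2}$ if $aM<1$, like $t^{1-aM}$ if $aM>1$, and like $(\log t)^{-1/2}$ if $aM=1$. We show that a subanalytic family, however degenerate, has only finitely many such scales $\epsilon^M$, and that their exponents $M$ are rational.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean. The letters $C$ and $c$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For a function $\Phi(z,\epsilon)$, the gradient $\nabla\Phi$ is taken in $z$ only. We put $\langle u\rangle=\min\{u,1/u\}$ for $u>0$ and $\langle0\rangle=0$. A point $x$ is \emph{stationary} for \eqref{P} if $\nabla_if(x)+\lambda p|x_i|^{p-1}\sign(x_i)=0$ whenever $x_i\ne0$.

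\subsection{Kurdyka--\L ojasiewicz property and subanalytic functions}

A smooth function $h$ has \emph{KL exponent} $\theta\in[0,1)$ at $z^*$ if $|h(z)-h(z^*)|^\theta\le C\|\nabla h(z)\|$ for $z$ near $z^*$ with $h(z)\neq h(z^*)$. We need a version of this inequality for families, and we derive it from the structure of subanalytic functions.

Throughout, \emph{subanalytic} means globally subanalytic. This class contains the semi-algebraic functions and the restrictions of real-analytic functions to compact boxes. We use four standard facts. The first three can be found in \cite{vdDM}. The fourth is the planar case of the preparation theorem \cite{Par,LR}.
\begin{enumerate}
\item[(S1)] The class is stable under algebraic operations, composition, differentiation, projection and partial infima. A subanalytic family of nonempty sets has a subanalytic selection.
\item[(S2)] Near $0^+$, a subanalytic function $h(\epsilon)$ is either zero or a convergent Puiseux series $A\epsilon^M+\cdots$, with $A\ne0$ and \emph{order} $M\in\Q$. In the second case $\epsilon h'/h\to M$. If $h$ is bounded, then $\epsilon h'$ is zero or has positive order. Only finitely many orders occur in a subanalytic family.
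\item[(S3)] In a bounded subanalytic family of maps $\xi$ of one real variable, each map is $C^1$ outside a finite set, and the integrals $\int\|\xi'\|$ are uniformly bounded.
\item[(S4)] Let $h(\epsilon,r)$ be subanalytic on $S\subset(0,1)\times\R$. Over some interval $0<\epsilon<\bar\epsilon$, the set $S$ is a finite disjoint union of graphs of subanalytic functions of $\epsilon$ and of open bands between such graphs (or $\pm\infty$). On each band, either $h\equiv0$ or
\[
|h(\epsilon,r)|\asymp\epsilon^\mu|r-c(\epsilon)|^\vartheta,
\]
where $\mu,\vartheta\in\Q$ and the graph of the subanalytic \emph{center} $c(\epsilon)$ does not meet the band.
\end{enumerate}

\section{Proximal Iteratively Reweighted $\ell_1$ Method with Extrapolation and Slow Smoothing}

Algorithm \ref{alg} is the method of \cite{WZW}, with a scalar smoothing parameter and without the requirement of geometric decrease.

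\begin{algorithm}[htp]
\caption{Extrapolated proximal IRL1 with a prescribed schedule}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta>0$, $\bar\alpha\in[0,1)$, $x^{-1}=x^0$, and a positive nonincreasing sequence $\epsilon_k\to0$.
\FOR{$k=0,1,2,\dots$}
\STATE Pick $\alpha^k\in[0,\bar\alpha]$. Set $w_i^k=p(|x_i^k|+\epsilon_k)^{p-1}$ and $y^k=x^k+\alpha^k(x^k-x^{k-1})$.
\STATE Let $x^{k+1}$ minimize $\nabla f(y^k)^Tx+\frac\beta2\|x-y^k\|^2+\lambda\sum_iw_i^k|x_i|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
A positive sequence $\{\epsilon_k\}$ is a \emph{power schedule of exponent} $a>0$ if $\epsilon_k\asymp k^{-a}$ and $0\le\epsilon_{k-1}-\epsilon_k\le C\epsilon_k/k$ for $k\ge1$.
\end{definition}

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The gradient $\nabla f$ is $L_f$-Lipschitz, and $f$ is subanalytic on every compact box.
\item[(ii)] $\beta\ge L_f$ and $(\beta+l_f)\bar\alpha^2<\beta$, where $l_f\in[0,L_f]$ is such that $f+\frac{l_f}2\|\cdot\|^2$ is convex.
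\item[(iii)] $F(x^0,\epsilon_0)\le F^0$ for a number $F^0$ such that $\{x\mid F(x)\le F^0\}$ is bounded.
\end{enumerate}
\end{assumption}

For convex $f$, which is the case used in the descent lemma of \cite{WZW}, condition (ii) allows every $\bar\alpha<1$. Put $\kappa=\frac12(\beta+(\beta+l_f)\bar\alpha^2)$ and
\[
\psi(x,x',\epsilon)=F(x,\epsilon)+\frac\kappa2\|x-x'\|^2,\qquad z^k=(x^k,x^{k-1}),\qquad d_k=\|z^{k+1}-z^k\|.
\]
For an index set $\Ical$, let $\psi_\Ical$ be the restriction of $\psi$ to vectors $x,x'$ supported in $\Ical$. The next lemma follows \cite{WZW0,WZW}. We include the proof because it uses no rate for $\epsilon_k$.

\begin{lemma}\label{lem.basic}
Under Assumption \ref{ass} there are $b,\varrho>0$, depending only on $f,\lambda,p,\beta,\bar\alpha,F^0$, such that the following hold.
\begin{enumerate}
\item[(i)] $\psi(z^{k+1},\epsilon_k)\le\psi(z^k,\epsilon_k)-d_k^2/b$.
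\item[(ii)] $F(x^k)\le F^0$ for all $k$, and $d_k\to0$.
\item[(iii)] For large $k$, the vector $\sign(x^k)$ is constant and the nonzero entries satisfy $|x_i^k|\ge\varrho$.
\item[(iv)] If $x^{k-1},x^k,x^{k+1}$ have the same sign vector, with support $\Ical$, then $\|\nabla\psi_\Ical(z^k,\epsilon_k)\|\le bd_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By strong convexity, the value of the subproblem at $x^{k+1}$ is at most its value at $x^k$ minus $\frac\beta2\|x^{k+1}-x^k\|^2$. We also have
\begin{align*}
f(x^{k+1})&\le f(y^k)+\nabla f(y^k)^T(x^{k+1}-y^k)+\tfrac\beta2\|x^{k+1}-y^k\|^2,\\
f(x^k)&\ge f(y^k)+\nabla f(y^k)^T(x^k-y^k)-\tfrac{l_f}2\|x^k-y^k\|^2,\\
(|x_i^{k+1}|+\epsilon_k)^p&\le(|x_i^k|+\epsilon_k)^p+w_i^k(|x_i^{k+1}|-|x_i^k|).
\end{align*}
Together these give
\[
F(x^{k+1},\epsilon_k)\le F(x^k,\epsilon_k)+\tfrac12(\beta+l_f)\bar\alpha^2\|x^k-x^{k-1}\|^2-\tfrac\beta2\|x^{k+1}-x^k\|^2.
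\]
Hence $\psi$ decreases by at least $\frac12(\beta-\kappa)d_k^2$.

(ii) Since $\psi$ increases with $\epsilon$, the sequence $\psi(z^k,\epsilon_k)$ is nonincreasing. It dominates $F(x^k)$, so the iterates stay in the compact level set. Summing (i) gives $\sum d_k^2<\infty$.

(iii) By (ii), $\|\nabla f(y^k)+\beta(x^{k+1}-y^k)\|_\infty\le C_0$ for a constant $C_0>0$. If $x_i^{k+1}\ne0$, then optimality gives
\begin{equation}\label{eq.opt}
\nabla_if(y^k)+\beta(x_i^{k+1}-y_i^k)+\lambda w_i^k\sign(x_i^{k+1})=0.
\end{equation}
Therefore $|x_i^k|+\epsilon_k\ge2\varrho:=(\lambda p/C_0)^{1/(1-p)}$. Once $\epsilon_k\le\varrho$, the condition $x_i^{k+1}\neq0$ forces $|x_i^k|\ge\varrho$. The supports are then nested, so they stabilize. The signs stabilize because $d_k\to0$.

(iv) By \eqref{eq.opt}, $\|\nabla_\Ical F(x^k,\epsilon_k)\|\le L_f\|x^k-y^k\|+\beta\|x^{k+1}-y^k\|\le Cd_k$. The gradient of the quadratic term in $\psi$ is also $O(d_k)$.
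\end{proof}

\section{Global convergence}\label{sec.global}

Once the signs are stable, Algorithm \ref{alg} is a descent method on a smooth function that changes with $k$. We analyze this situation in general. Let $X$ be a nonempty compact subanalytic set, let $\Omega\supset X$ be open, and let $\Phi$ be subanalytic and $C^1$ on $\Omega\times(0,1)$. Nothing further is assumed at $\epsilon=0$.

\subsection{A \L ojasiewicz inequality with a vanishing parameter}

\begin{theorem}\label{thm.ineq}
There are subanalytic functions $c_1(\epsilon)<\dots<c_J(\epsilon)$, a finite set $\Ncal\subset\Q$, and constants $C>0$ and $\delta\in(0,1)$ such that, for all $z\in X$ and all small $\epsilon>0$,
\begin{equation}\label{eq.ineq}
\min_j|\Phi(z,\epsilon)-c_j(\epsilon)|\le C\|\nabla\Phi(z,\epsilon)\|\Big(\epsilon^\delta+\sum_{M\in\Ncal}\big\langle\epsilon^{-M}\|\nabla\Phi(z,\epsilon)\|\big\rangle^\delta\Big).
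\end{equation}
\end{theorem}

The factor in parentheses is bounded. It is small unless the size of the gradient is close to one of the finitely many scales $\epsilon^M$. The first step of the proof is the talweg construction, which goes back to Kurdyka \cite{Kur}.

\begin{proof}
On $S=\{(\epsilon,r)\mid r\in\Phi(X,\epsilon)\}$ define
\[
m(\epsilon,r)=\min\{\|\nabla\Phi(z,\epsilon)\|\mid z\in X,\ \Phi(z,\epsilon)=r\},
\]
and select a subanalytic minimizer $\xi(\epsilon,r)$. Differentiating $\Phi(\xi(\epsilon,r),\epsilon)=r$ in $r$ gives $1\le m\|\partial_r\xi\|$ for all but finitely many $r$. By (S3),
\begin{equation}\label{eq.talweg}
\int_{\Phi(X,\epsilon)}\frac{dr}{m(\epsilon,r)}\le C\qquad\text{for all }\epsilon.
\end{equation}

Apply (S4) to $m$. The fibers of $S$ are compact, so all bands have finite boundaries. Let the $c_j$ be all the graphs, band boundaries and centers that occur. After removing repetitions, they are ordered for small $\epsilon$. The function $u\mapsto u\langle\epsilon^{-M}u\rangle^\delta$ is nondecreasing. It therefore suffices to prove \eqref{eq.ineq} with $r$ and $m(\epsilon,r)$ in place of $\Phi$ and $\|\nabla\Phi\|$. On a graph the left side is zero.

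Consider a band. By \eqref{eq.talweg}, $m$ does not vanish identically there, so $m\asymp\epsilon^\mu s^\vartheta$ with $s=|r-c(\epsilon)|$. The variable $s$ ranges over an interval $(s_-(\epsilon),s_+(\epsilon))$, and $s_-/s_+$ has a limit as $\epsilon\downarrow0$.

Suppose first that this limit is positive. Then $m\asymp\epsilon^M$ on the whole band, where $M$ is the order of $\epsilon^\mu s_+^\vartheta$. By \eqref{eq.talweg}, the width of the band is $O(\epsilon^M)$. Thus $r$ is within $Cm$ of a boundary, while $\langle\epsilon^{-M}m\rangle\asymp1$. This proves the inequality on the band.

Suppose now that the limit is zero. We estimate the distance $s$ to the center, using $s/m\asymp\epsilon^{-\mu}s^{1-\vartheta}$.
\begin{itemize}
\item Let $\vartheta<1$. Restricting \eqref{eq.talweg} to $s_+/2<s<s_+$ gives $\epsilon^{-\mu}s_+^{1-\vartheta}\le C$. If $M$ is the order of $\epsilon^\mu s_+^\vartheta$, then
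\[
s/m\le C(s/s_+)^{1-\vartheta},\qquad\langle\epsilon^{-M}m\rangle\asymp(s/s_+)^{|\vartheta|}.
\]
The inequality follows when $\delta|\vartheta|\le1-\vartheta$.
\item Let $\vartheta>1$. Then \eqref{eq.talweg} forces $s_->0$, and restricting it to $s_-<s<2s_-$ gives $\epsilon^{-\mu}s_-^{1-\vartheta}\le C$. If $M$ is the order of $\epsilon^\mu s_-^\vartheta$, then
\[
s/m\le C(s_-/s)^{\vartheta-1},\qquad\langle\epsilon^{-M}m\rangle\asymp(s_-/s)^{\vartheta}.
\]
The inequality follows when $\delta\vartheta\le\vartheta-1$.
\item Let $\vartheta=1$. Then \eqref{eq.talweg} gives $\epsilon^{-\mu}\log(s_+/s_-)\le C$. The logarithm tends to infinity, so $\mu<0$. Hence $s/m\le C\epsilon^\delta$ when $\delta\le-\mu$.
\end{itemize}
Collect the rational numbers $M$ in $\Ncal$, and take $\delta$ small enough for all the bands.
\end{proof}

We must also control the change of $\Phi$ caused by a change of $\epsilon$. The proof uses curve selection, in the spirit of the speed estimate for tame sweeping processes in \cite{DD}.

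\begin{lemma}\label{lem.drift}
Let $H$ be subanalytic and $C^1$ on $\Omega\times(0,\bar\epsilon)$. There are $K,\delta>0$ with the following properties.
\begin{enumerate}
\item[(i)] For small $\epsilon$, we have $\epsilon|\partial_\epsilon H|\le K|H|+\epsilon^\delta\|\nabla H\|$ on $X$.
\item[(ii)] For each $B>0$ and all $\epsilon$ below a threshold depending on $B$, we have $\epsilon|\partial_\epsilon H|\le\epsilon^\delta$ at the points of $X$ where $|H|\le B$ and $\|\nabla H\|\le B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a subanalytic curve $z(\epsilon)\in X$, with $h(\epsilon)=H(z(\epsilon),\epsilon)$, the chain rule gives
\begin{equation}\label{eq.chain}
\epsilon|\partial_\epsilon H|\le\epsilon|h'|+\epsilon\|z'\|\,\|\nabla H\|
\end{equation}
for small $\epsilon$. By (S2), $\epsilon\|z'\|$ is zero or has positive order.

(i) For $K>0$, let $\omega(K,\epsilon)$ be the least $u\in[0,1]$ such that $\epsilon|\partial_\epsilon H|\le K|H|+u\|\nabla H\|$ on $X$. Put $\omega=1$ if there is no such $u$. Select $z(K,\epsilon)\in X$, subanalytically in $(K,\epsilon)$, so that it violates this inequality with $u=\omega/2$ whenever $\omega>0$.

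The functions $h_K(\epsilon)=H(z(K,\epsilon),\epsilon)$ have finitely many orders. Fix $K$ larger than all their absolute values. Then $\epsilon|h_K'|\le K|h_K|$ for small $\epsilon$, and \eqref{eq.chain} gives $\omega(K,\epsilon)\le2\epsilon\|\partial_\epsilon z(K,\epsilon)\|$. Thus $\omega(K,\epsilon)\le\epsilon^\delta<1$ for some $\delta>0$ and all small $\epsilon$.

(ii) Let $\tilde\omega(B,\epsilon)$ be the maximum of $\epsilon|\partial_\epsilon H|$ over the compact set in the statement, or zero if that set is empty. For fixed $B$, apply \eqref{eq.chain} to a curve of maximizers. Both $h$ and $\nabla H$ are bounded along it, so $\tilde\omega(B,\cdot)$ is zero or has positive order. Only finitely many orders occur as $B$ varies. Take $\delta$ below all of them.
\end{proof}

We now fix data that depend only on $\Phi$ and $X$. Enlarge $\Ncal$ so that it contains $1$ and the orders of all the gaps $c_{j+1}-c_j$. Decrease $\delta$ so that Lemma \ref{lem.drift} holds for all the functions $\Phi-c_j$ and $\epsilon^{-M}(\Phi-c_j)$ with $M\in\Ncal$. Both changes preserve \eqref{eq.ineq}. Define the finite set
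\[
\Rcal_\Phi=\{1/M\mid M\in\Ncal,\ M>0\}\subset\Q.
\]

\subsection{Descent sequences}

The following conditions are time-dependent versions of the sufficient decrease and relative error conditions of \cite{ABS}.

\begin{definition}
Let $\{\epsilon_k\}$ be a power schedule of exponent $a$, and let $\nu>0$. A sequence $z^k\in X$, with $d_k=\|z^{k+1}-z^k\|$, is an \emph{$(a,\nu)$-descent sequence} for $\Phi$ if there are $b>0$ and $e_k=O(k^{-1-\nu})$ such that, for large $k$,
\begin{align}
\Phi(z^{k+1},\epsilon_k)&\le\Phi(z^k,\epsilon_k)-d_k^2/b+e_k^2,\tag{H1}\label{H1}\\
\|\nabla\Phi(z^k,\epsilon)\|&\le bd_k+e_k\qquad\text{for all }\epsilon\in[\epsilon_k,\epsilon_{k-1}].\tag{H2}\label{H2}
\end{align}
\end{definition}

For such a sequence put
\begin{equation}\label{eq.eta}
\eta=\min\Big\{\nu,\ \delta a,\ \min_{M\in\Ncal,\ aM\ne1}\delta|1-aM|\Big\}>0,\qquad\Gamma_k=kd_k+k^{-\eta/2}.
\end{equation}
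Up to a small term, $\Gamma_k$ is the speed of the sequence in the time variable $\log k$.

The next lemma builds a Lyapunov sequence by magnifying $\Phi-c_j$ by a factor of order $k$. A normalization with finitely many rational characteristic exponents also occurs in the proof of Thom's gradient conjecture \cite{KMP}. There the distance to the limit plays the role of $\epsilon$.

\begin{lemma}\label{lem.lyap}
For every $(a,\nu)$-descent sequence there are $c_0>0$ and numbers $E_k>0$ such that, for large $k$,
\begin{enumerate}
\item[(i)] $E_{k+1}\le E_k-c_0\Gamma_k^2/k$;
\item[(ii)] $E_k\le C\Gamma_k^{1+\delta}$;
\item[(iii)] if $a\notin\Rcal_\Phi$, then $E_k\le Ck^{-\eta}(1+\Gamma_k^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N=1/a$. On $[\epsilon_k,\epsilon_{k-1}]$ we have $\epsilon^{-N}\asymp k$. By \eqref{eq.eta}, we also have $\epsilon^\delta\le Ck^{-\eta}$ and $\epsilon^{\delta|M-N|}\le Ck^{-\eta}$ for $M\in\Ncal\setminus\{N\}$. Moreover, $\log(\epsilon_{k-1}/\epsilon_k)\le C/k$.

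\emph{Step 1: normalization.} Discard $c_{j+1}$ whenever $c_{j+1}-c_j$ has order greater than $N$, and renumber the remaining functions. After multiplication by $\epsilon^{-N}$, each discarded function is within $Ck^{-\eta}$ of a retained one. The gaps between retained functions have order at most $N$. Define
\[
D_j(z,\epsilon)=\epsilon^{-N}\big(\Phi(z,\epsilon)-c_j(\epsilon)\big),\qquad D_{j,k}=D_j(z^k,\epsilon_{k-1}),
\]
and let $j_k$ be the smallest index minimizing $|D_{j,k}|$.

By \eqref{H2}, the number $g=\|\nabla D_j(z^k,\epsilon)\|$ is at most $C\Gamma_k$ for $\epsilon\in[\epsilon_k,\epsilon_{k-1}]$. Multiply \eqref{eq.ineq} by $\epsilon^{-N}$. The term belonging to $M$ becomes $g\langle\epsilon^{N-M}g\rangle^\delta$. This is always at most $g$. It is also at most $\epsilon^{\delta(N-M)}g^{1+\delta}$ if $M\le N$, and at most $\epsilon^{\delta(M-N)}g^{1-\delta}$ if $M>N$. Hence, for $j=j_k$,
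\begin{equation}\label{eq.D}
|D_{j,k}|\le C\Gamma_k,\qquad|D_{j,k}|\le Ck^{-\eta}(1+\Gamma_k^2)+C\iota\,\Gamma_k^{1+\delta},
\end{equation}
where $\iota=1$ if $a\in\Rcal_\Phi$ and $\iota=0$ otherwise.

\emph{Step 2: one iteration.} We claim that, for $j=j_k$ and large $k$,
\begin{equation}\label{eq.rec}
D_{j,k+1}\le D_{j,k}-c_0\Gamma_k^2/k+Ck^{-1-\eta}.
\end{equation}
Since $(kd_k)^2\ge\frac12\Gamma_k^2-k^{-\eta}$, condition \eqref{H1} gives, for some $c_0>0$,
\[
D_{j,k+1}\le D_j(z^k,\epsilon_k)-2c_0\Gamma_k^2/k+Ck^{-1-\eta}.
\]
It remains to show that $u(\epsilon)=D_j(z^k,\epsilon)$ varies by at most $c_0\Gamma_k^2/k+Ck^{-1-\eta}$ on $[\epsilon_k,\epsilon_{k-1}]$. This variation is at most $(C/k)\sup|\epsilon u'|$. Lemma \ref{lem.drift}(i) gives $|\epsilon u'|\le(K+N)|u|+Ck^{-\eta}\Gamma_k$. By Gronwall's inequality in the variable $\log\epsilon$,
\begin{equation}\label{eq.gron}
|u|+|\epsilon u'|\le C\big(|D_{j,k}|+k^{-\eta}\Gamma_k\big)\qquad\text{on }[\epsilon_k,\epsilon_{k-1}].
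\end{equation}

If $a\notin\Rcal_\Phi$, then \eqref{eq.D} and \eqref{eq.gron} bound the variation by $Ck^{-1-\eta}(1+\Gamma_k^2)$, which suffices. If $a\in\Rcal_\Phi$, they bound it by $C_1\Gamma_k/k$ for a constant $C_1$. This suffices when $\Gamma_k\ge C_1/c_0$. In the remaining case, $|D_j|$ and $\|\nabla D_j\|$ at $(z^k,\epsilon)$ are bounded independently of $k$. Since $N\in\Ncal$, Lemma \ref{lem.drift}(ii) gives $|\epsilon u'|\le\epsilon^\delta\le Ck^{-\eta}$. This proves \eqref{eq.rec}.

\emph{Step 3: the index $j_k$ stabilizes.} We show that $j_{k+1}\le j_k$ for large $k$. We may assume that $j=j_k$ is not the largest index. Put $G(\epsilon)=\epsilon^{-N}(c_{j+1}-c_j)$ and $G_k=G(\epsilon_{k-1})$. Then $D_{j,k}\le G_k/2$, and it suffices to prove $D_{j,k+1}\le G_{k+1}/2$.

If the gap has order $N$, then $G$ tends to a positive constant and $\epsilon G'\to0$. If it has smaller order, then $G\to\infty$ and $\epsilon G'=O(G)$. In both cases
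\[
G_k\ge c,\qquad G_{k+1}/G_k\to1,\qquad G_{k+1}-G_k=o(G_k^2/k).
\]
If $D_{j,k}\le G_k/4$, then \eqref{eq.rec} gives $D_{j,k+1}\le G_k/4+o(1)\le G_{k+1}/2$. Otherwise $\Gamma_k\ge cG_k$ by \eqref{eq.D}, and
\[
D_{j,k+1}\le G_k/2-cG_k^2/k+Ck^{-1-\eta}\le G_{k+1}/2.
\]
Thus $j_k$ is eventually equal to a fixed index $j$.

\emph{Step 4: the Lyapunov sequence.} With the constant in \eqref{eq.rec}, put $E_k=D_{j,k}+C\sum_{i\ge k}i^{-1-\eta}$. Then (i) holds, and \eqref{eq.D} gives (iii) and $|E_k|\le C\Gamma_k$. The last bound gives (ii) when $\Gamma_k\ge1$. When $\Gamma_k<1$, use \eqref{eq.D} and $k^{-\eta}\le\Gamma_k^2\le\Gamma_k^{1+\delta}$.

Suppose that $E_k<0$ for some large $k$. Then (i) gives $|E_{i+1}|\ge|E_i|(1+c|E_i|/i)$ for $i\ge k$. Hence $|E_i|\to\infty$. Eventually $c|E_i|\ge2$, so $|E_i|$ grows at least quadratically. This contradicts $|E_i|\le C\Gamma_i=O(i)$, which holds because $X$ is bounded. So $E_k\ge0$ for large $k$. The decrease in (i) is strict, and therefore $E_k>0$.
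\end{proof}

\begin{theorem}[Global convergence]\label{thm.global}
Every $(a,\nu)$-descent sequence converges to a point $z^*$. With $\theta=1/(1+\delta)\in(\frac12,1)$, we have for large $k$
\[
\|z^k-z^*\|\le\sum_{i\ge k}d_i\le CE_k^{1-\theta}.
\]
\end{theorem}

\begin{proof}
By concavity and Lemma \ref{lem.lyap}(i)--(ii),
\[
E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)E_k^{-\theta}c_0\Gamma_k^2/k\ge c\Gamma_k/k\ge cd_k.
\]
Summing proves the claim.
\end{proof}

\section{Local convergence rate}

The first bound below is the classical sublinear KL rate \cite{AB}, with $\log k$ in place of $k$. The second shows that this loss can occur only for $a\in\Rcal_\Phi$.

\begin{theorem}\label{thm.rate}
Let $\Phi$ and $X$ be as in Section \ref{sec.global}. There are $c_\Phi,\gamma>0$, depending only on $\Phi$ and $X$, such that every $(a,\nu)$-descent sequence satisfies the following.
\begin{enumerate}
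\item[(i)] $\|z^k-z^*\|=O((\log k)^{-\gamma})$.
\item[(ii)] If $a\notin\Rcal_\Phi$, in particular if $a$ is irrational, then $\|z^k-z^*\|=O(k^{-\rho})$ with
\[
\rho=c_\Phi\min\{1,\nu,a,\dist(a,\Rcal_\Phi)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By convexity of $t\mapsto t^{1-2\theta}$ and Lemma \ref{lem.lyap}(i)--(ii),
\[
E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge(2\theta-1)E_k^{-2\theta}c_0\Gamma_k^2/k\ge c/k.
\]
Hence $E_k=O((\log k)^{-1/(2\theta-1)})$. Theorem \ref{thm.global} gives the claim with $\gamma=(1-\theta)/(2\theta-1)$.

(ii) By Lemma \ref{lem.lyap}(i), $\sum_{k\le i<2k}\Gamma_i^2/i\le E_k/c_0\le C$. So some $i\in[k,2k)$ has $\Gamma_i\le C$. Lemma \ref{lem.lyap}(iii) then gives $E_{2k}\le E_i\le Ck^{-\eta}$. By monotonicity, $E_k=O(k^{-\eta})$. The Cauchy--Schwarz inequality yields
\[
\sum_{k\le i<2k}d_i\le\Big(\sum_{k\le i<2k}\frac1i\Big)^{1/2}\Big(\sum_{k\le i<2k}\frac{\Gamma_i^2}i\Big)^{1/2}\le CE_k^{1/2}\le Ck^{-\eta/2}.
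\]
Adding these bounds for $k,2k,4k,\dots$ gives $\|z^k-z^*\|=O(k^{-\eta/2})$. Finally, for $M\in\Ncal$ we have $|1-aM|\ge M\dist(a,\Rcal_\Phi)$ if $M>0$, and $|1-aM|\ge1$ if $M\le0$. So $\eta/2\ge\rho$ for a suitable $c_\Phi$.
\end{proof}

We now return to Algorithm \ref{alg}. No arithmetic condition on $p$ is needed.

\begin{theorem}\label{thm.main}
Suppose Assumption \ref{ass} holds. There are a finite set $\Rcal\subset\Q\cap(0,1]$ and constants $c,\gamma>0$, depending only on $f,\lambda,p,\beta,\bar\alpha,F^0$, with the following property. For every power schedule of exponent $a>0$, the iterates of Algorithm \ref{alg} converge to a stationary point $x^*$ of \eqref{P}, and
\begin{enumerate}
\item[(i)] if $a\in(0,1]\setminus\Rcal$, then $\|x^k-x^*\|=O(k^{-\rho})$ with $\rho=c\,\dist(a,\Rcal\cup\{0\})$;
\item[(ii)] if $a\in\Rcal$, then $\|x^k-x^*\|=O((\log k)^{-\gamma})$;
\item[(iii)] if $a>1$, then $\|x^k-x^*\|=O(k^{-\rho})$ for some $\rho>0$.
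\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varsigma$ be the eventual sign vector from Lemma \ref{lem.basic}(iii), and let $\Ical$ be its support. If $\Ical=\emptyset$, the iterates are eventually zero. Otherwise let $R_0>\varrho$ bound the level set, and put
\[
X=\{(x_\Ical,x'_\Ical)\mid\varrho\le\varsigma_ix_i\le R_0,\ |x_i'|\le R_0\},\qquad\Phi=\psi_\Ical.
\]
For every real $p$, the functions $(\varsigma_ix_i+\epsilon)^p$ are analytic near $X\times[0,1]$. Thus $\Phi$ is subanalytic and $C^1$ on $\Omega\times(0,1)$ for a slightly larger open box $\Omega$. Moreover, $\nabla\Phi$ is Lipschitz in $\epsilon\in[0,1]$, uniformly on $X$.

By Lemma \ref{lem.basic}(i) and (iv), conditions \eqref{H1} and \eqref{H2} hold for large $k$ with $e_k=C(\epsilon_{k-1}-\epsilon_k)=O(k^{-1-a})$. So the tail of $\{z^k\}$ is an $(a,a)$-descent sequence, and it converges. Passing to the limit in \eqref{eq.opt} shows that $x^*$ is stationary.

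Let $\Rcal$ consist of $1$ and the elements of $\Rcal_\Phi\cap(0,1]$ for the finitely many possible sign vectors. For $a\le1$ we have $\dist(a,\Rcal_\Phi)\ge\dist(a,\Rcal)$. Parts (i) and (ii) follow from Theorem \ref{thm.rate}, with the smallest constants over all sign vectors.

Part (iii) belongs to the known summable regime, and we derive it for completeness. The gradient of $\psi_\Ical(\cdot,\epsilon_k)-\psi_\Ical(\cdot,0)$ is $O(\epsilon_k)$ on the convex set $X$. Hence
\[
\psi_\Ical(z^{k+1},0)\le\psi_\Ical(z^k,0)-\frac{d_k^2}{2b}+C\epsilon_k^2,\qquad\|\nabla\psi_\Ical(z^k,0)\|\le bd_k+C\epsilon_k.
\]
The family $\psi_\Ical(\cdot,0)$ does not depend on the parameter, so $\{z^k\}$ is an $(a',a-1)$-descent sequence for it for every $a'>0$. Take $a'$ irrational and apply Theorem \ref{thm.rate}(ii).
\end{proof}

Theorem \ref{thm.rate} also covers methods whose step sizes vanish with the smoothing parameter. One example is variable smoothing \cite{BW} for $h(x)+g(Ax)$, where $h$ and $g$ are semi-algebraic, $\nabla h$ is Lipschitz, and the convex Lipschitz function $g$ is replaced by its Moreau envelope.

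\begin{corollary}\label{cor.smooth}
Let $X$ be a compact box, and let $\varphi$ be subanalytic and $C^1$ on $\Omega\times(0,1)$ with $\Omega\supset X$ open. Assume that on $X\times(0,1)$
\[
\|\nabla\varphi(x,\epsilon)-\nabla\varphi(x',\epsilon')\|\le L\,\frac{\|x-x'\|+|\epsilon-\epsilon'|}{\min\{\epsilon,\epsilon'\}}.
\]
Let $\{\epsilon_k\}\subset(0,1)$ be a power schedule of exponent $a$, and suppose that the iterates $x^{k+1}=x^k-(\epsilon_k/L)\nabla\varphi(x^k,\epsilon_k)$ stay in $X$. Then they converge at a rate $O((\log k)^{-\gamma})$ for some $\gamma>0$. The rate is polynomial for all $a$ outside a finite set of rational numbers.
\end{corollary}

\begin{proof}
Take $\Phi=\epsilon\varphi$. The descent lemma gives $\Phi(x^{k+1},\epsilon_k)\le\Phi(x^k,\epsilon_k)-\frac L2d_k^2$. For $\epsilon\in[\epsilon_k,\epsilon_{k-1}]$ we have $\|\nabla\Phi(x^k,\epsilon)\|\le(\epsilon/\epsilon_k)L(d_k+\epsilon_{k-1}-\epsilon_k)$. So $\{x^k\}$ is an $(a,a)$-descent sequence.
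\end{proof}

\section{Resonant examples}

In \eqref{P} the smoothing parameter enters in a fixed analytic way, and only $f$ can be chosen. We show that every rational exponent in $(0,1]$ is nevertheless a true resonance for some $f$.

\begin{theorem}\label{thm.lower}
Let $p\in(0,1)$, $\lambda,\gamma>0$ and $a_0\in\Q\cap(0,1]$. There are $\zeta_0>0$ and a strongly convex $f:\R^2\to\R$ satisfying Assumption \ref{ass}(i) with the following property.

Let $\beta\ge L_f$, $\bar\alpha<1$ and $a=(1-\zeta)a_0$ with $0\le\zeta\le\zeta_0$. For every sufficiently large integer $k_0$ there is $x^0$ such that Algorithm \ref{alg}, with $\epsilon_k=(k+k_0)^{-a}$ and any $\alpha^k\in[0,\bar\alpha]$, satisfies for large $k$
\[
\|x^k-x^*\|\ge\begin{cases}c\,(\log k)^{-\gamma}&\text{if }\zeta=0,\\ c\,k^{-\gamma\zeta}&\text{if }\zeta>0.\end{cases}
\]
The loss is analytic on a disc containing all the iterates. If $1/a_0$ is an integer, then $F$ has KL exponent $\frac12$ at $x^*$.
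\end{theorem}

\begin{proof}
Write $a_0=P/Q$ with positive integers $P,Q$. Take $P=1$ if $1/a_0$ is an integer. Otherwise $P\ge2$, and we scale the fraction so that $Q\ge P+2$. Choose an integer $q\ge2$ with $1/(2q-2)\le\gamma$. Put
\[
u=x_1-x_2,\qquad V(u)=u^{2q},\qquad s=\epsilon^{1/P},\qquad\eta=\frac1{2Q},\qquad\zeta_0=\frac\eta4.
\]
We construct $f$ so that $F(\cdot,\epsilon)$ has a valley along which it equals $\epsilon^{1/a_0}V(u)$, up to a function of $\epsilon$.

\emph{Step 1: the loss.} Let $\mathbf1=(1,1)$. For $(x,s)$ near $(\mathbf1,0)$ define
\[
\pi(s)=2\lambda ps^P-\frac{(1+2\lambda)P}{P+1}s^{P+1},\qquad\Theta(x,s)=\lambda\sum_{i=1}^2(x_i+s^P)^p-\pi(s)-s^QV(u).
\]
Then $\partial_s\Theta=Ps^{P-1}A$, where
\[
A(x,s)=\lambda p\sum_{i=1}^2\big((x_i+s^P)^{p-1}-1\big)+(1+2\lambda)s-\frac QPs^{Q-P}V(u).
\]
At $(\mathbf1,0)$ we have $A=0$, $\partial_sA>0$ and $\nabla_xA=-\lambda p(1-p)\mathbf1$. So $A=(s-\sigma(x))U(x,s)$ with analytic functions $\sigma$ and $U>0$, and $(\sigma,u)$ is an analytic coordinate system centered at $\mathbf1$.

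Put $f_0(x)=-\Theta(x,\sigma(x))$. Then $\nabla f_0(x)=-\nabla_x\Theta(x,\sigma(x))$, and
\[
\nabla^2f_0(\mathbf1)=\lambda p(1-p)I+\frac{Ps^{P-1}}{\partial_sA}\nabla_xA\,\nabla_xA^T\Big|_{(\mathbf1,0)}\succ0.
\]
Let $f_2$ be the quadratic Taylor polynomial of $f_0$ at $\mathbf1$. Let $\chi$ be a compactly supported $C^2$ semi-algebraic function that equals $1$ near the origin. Define
\[
f(x)=f_2(x)+\chi\big((x-\mathbf1)/r_0\big)\big(f_0(x)-f_2(x)\big).
\]
The Hessian of the second term is $O(r_0)$. For small $r_0$, the function $f$ is therefore strongly convex, satisfies Assumption \ref{ass}(i), and equals $f_0$ near $\mathbf1$. All level sets of $F$ are bounded, so the iterates converge by Theorem \ref{thm.main}.

\emph{Step 2: the landscape.} Near $\mathbf1$,
\[
F(x,s^P)=\pi(s)+s^QV(u)+B(x,s),\qquad B=\int_{\sigma}^sPt^{P-1}(t-\sigma)U(x,t)\,dt.
\]
Call $(x,s)$ \emph{admissible} if $x$ lies in a fixed small disc about $\mathbf1$, the number $s\ge0$ is small, and, when $P\ge2$, also $|\sigma-s|\le s/2$. At admissible points the integral formula gives, in the coordinates $(\sigma,u)$,
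\begin{equation}\label{eq.B}
B\asymp s^{P-1}(s-\sigma)^2,\qquad|\partial_\sigma B|\asymp|\partial_sB|\asymp s^{P-1}|s-\sigma|,\qquad|\partial_uB|\le CB.
\end{equation}
For $z=(x,x')$ and $s>0$ put
\[
D(z,s)=s^{-Q}\big(\psi(z,s^P)-\pi(s)\big)=V(u)+s^{-Q}\big(B+\tfrac\kappa2\|x-x'\|^2\big),\qquad g=\|\nabla_zD\|.
\]
Since $|\partial_\sigma B|+\|x-x'\|\le Cs^Qg$ and $Q\ge P$, the estimates \eqref{eq.B} yield
\begin{equation}\label{eq.land}
0\le D-V(u)\le Csg^2,\qquad|s\,\partial_sD|\le Cs(1+g^2),\qquad|V'(u)|\le Cg.
\end{equation}

\emph{Step 3: the iterates stay admissible.} Shift the index so that the run starts at $k=k_0$ and $\epsilon_k=k^{-a}$. Put
\[
s_k=\epsilon_k^{1/P},\qquad h_k=s_k^Q=k^{\zeta-1},\qquad\Gamma_k=d_k/h_k+s_k^{1/2},\qquad D_k=D(z^k,s_{k-1}),
\]
and write $u_k=u(x^k)$. The choice of $\zeta_0$ gives $s_k+\sum_{i\ge k}h_is_i\le Ck^{-\eta}$. Start from the point with $\sigma=s_{k_0-1}$ and $u=\bar u>0$, so that $D_{k_0}=V(\bar u)$. We first choose $\bar u$ small and then $k_0$ large. The constants in Steps 3 and 4 depend on neither choice.

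Suppose that $(x^k,s_{k-1})$ is admissible and $D_k\le2V(\bar u)$. By \eqref{eq.B},
\[
|u_k|\le2\bar u,\qquad|\sigma(x^k)-s_{k-1}|\le Cs_k^{(Q-P+1)/2},\qquad\|x^k-x^{k-1}\|+\|\nabla F(x^k,\epsilon_k)\|\le Cs_k^{Q/2}.
\]
The point $y^k-(\nabla f(y^k)+\lambda w^k)/\beta$ is thus within $Cs_k^{Q/2}$ of $x^k$. It has positive entries, so it equals $x^{k+1}$. These error bounds are $o(1)$, and they are $o(s_k)$ when $P\ge2$. Also $s_{k-1}-s_k=o(s_k)$. Hence $(x^{k+1},s_k)$ is admissible, and so is $(x^k,s)$ for all $s\in[s_k,s_{k-1}]$.

On this interval, Lemma \ref{lem.basic}(iv) gives $g\le C(d_k+\epsilon_k/k)/h_k\le C\Gamma_k$. By \eqref{eq.land} and $1/k\le h_k$, the change of $s$ changes $D$ by at most $Ch_ks_k(1+\Gamma_k^2)$. By Lemma \ref{lem.basic}(i), the step to $z^{k+1}$ lowers $D$ by at least $d_k^2/(bh_k)$. Therefore $D_{k+1}\le D_k-c_0h_k\Gamma_k^2+C_1h_ks_k$ for suitable constants $c_0,C_1>0$. With $E_k=D_k+C_1\sum_{i\ge k}h_is_i$, this reads
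\begin{equation}\label{eq.E}
E_{k+1}\le E_k-c_0h_k\Gamma_k^2.
\end{equation}
Since $E_{k_0}\le2V(\bar u)$, induction proves admissibility and \eqref{eq.E} for all $k\ge k_0$. Because $\sum h_k=\infty$, a subsequence of $\Gamma_k$ tends to zero. By \eqref{eq.land} and monotonicity, $E_k\downarrow0$. As $V(u_k)\le E_k$, we get $u(x^*)=0$.

\emph{Step 4: the decrease over one block.} Split the indices $k\ge k_0$ into consecutive blocks, numbered from $0$, on each of which $\sum h_k\in[1,2]$. By \eqref{eq.E}, block $i\ge1$ contains an index $k_i$ with $\Gamma_{k_i}\le C$. So, by \eqref{eq.land},
\begin{equation}\label{eq.good}
V(u_{k_i})\le E_{k_i}\le V(u_{k_i})+Ck_i^{-\eta}.
\end{equation}
This also holds for $i=0$, by the choice of the starting point. Put $\Delta_i=E_{k_i}-E_{k_{i+1}}$ and $\Lambda_i=\sum_{k_i\le k<k_{i+1}}d_k$. Since $d_k\le h_k\Gamma_k$, the Cauchy--Schwarz inequality and \eqref{eq.E} give $\Lambda_i\le C\Delta_i^{1/2}$. By \eqref{eq.good} and the mean value theorem,
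\[
\Delta_i\le V(u_{k_i})-V(u_{k_{i+1}})+Ck_i^{-\eta}\le CE_{k_i}^{1-1/(2q)}\Lambda_i+Ck_i^{-\eta}.
\]
Combining the two bounds, we obtain a constant $C_2$ with
\begin{equation}\label{eq.block}
\Delta_i\le C_2\big(E_{k_i}^{2-1/q}+k_i^{-\eta}\big).
\end{equation}

\emph{Step 5: the lower bound.} Take $\bar u$ so small that $T(t)=t-2C_2t^{2-1/q}$ is increasing on $[0,2V(\bar u)]$. The sequence $\phi_0=V(\bar u)$, $\phi_{i+1}=T(\phi_i)$ decreases to zero, and the increments of $\phi_i^{-(q-1)/q}$ tend to a positive constant. Hence $\phi_i\asymp(i+1)^{-q/(q-1)}$ and $\phi_i^{2-1/q}\ge c(i+1)^{-3}$.

Let $\tau_k=\sum_{j=1}^kj^{\zeta-1}\le k^\zeta(1+\log k)$. We have $i\le\tau_{k_i}$ and $3\zeta<\eta$. So for large $k_0$,
\[
k_i^{-\eta}\le\phi_i^{2-1/q}\qquad\text{for all }i\ge0.
\]
If $E_{k_i}\ge\phi_i$, then \eqref{eq.block} gives $\Delta_i\le2C_2E_{k_i}^{2-1/q}$, and so $E_{k_{i+1}}\ge T(E_{k_i})\ge\phi_{i+1}$. By induction, these inequalities hold for all $i$.

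For large $i$, \eqref{eq.good} now gives $|u_{k_i}|\ge\frac12E_{k_i}^{1/(2q)}$. For $k_i\le k<k_{i+1}$,
\[
|u_k-u_{k_i}|\le\sqrt2\,\Lambda_i\le CE_{k_i}^{1-1/(2q)}=o\big(E_{k_i}^{1/(2q)}\big).
\]
Consequently
\[
\sqrt2\,\|x^k-x^*\|\ge|u_k|\ge c\,\phi_i^{1/(2q)}\ge c\,\tau_k^{-1/(2q-2)}\ge c\,\tau_k^{-\gamma}.
\]
Since $\tau_k\asymp\log k$ for $\zeta=0$ and $\tau_k\asymp k^\zeta$ for $\zeta>0$, the lower bounds follow.

Finally, let $P=1$. Step 3 gives $\sigma(x^*)=0$. By \eqref{eq.B} with $s=0$, we have $F\asymp\sigma^2$ and $\|\nabla F\|\asymp|\sigma|$ near $x^*$. This is the KL inequality with exponent $\frac12$.
\end{proof}

Theorems \ref{thm.main} and \ref{thm.lower} together give the characterization stated in the introduction.

\begin{corollary}
Fix $p\in(0,1)$ and $\lambda>0$. For $a>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every run of Algorithm \ref{alg} that satisfies Assumption \ref{ass} and uses a power schedule of exponent $a$ converges at a rate $O(k^{-\rho})$ for some $\rho>0$.
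\item[(ii)] Either $a>1$ or $a$ is irrational.
\end{enumerate}
\end{corollary}

The corollary does not provide an exponent $\rho$ common to all problems. By the case $\zeta>0$ of Theorem \ref{thm.lower}, an irrational $a$ just below a resonance can have a rate exponent as small as a constant times its distance to that resonance. This matches the order of the bound in Theorem \ref{thm.main}(i).

\end{document}
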